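# The Minimax Rate of Non-Stationary Source Separation for Gaussian Signals with Time-Varying Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-sample theory of NSS-JD, a standard method of non-stationary source separation, requires the source means to be exactly constant within each of $K$ blocks. We determine how far this requirement can be relaxed. The dimension and block length are fixed. The sources are independent Gaussian processes with finite dependency and with bounded, separated and otherwise arbitrary variance functions. Their means may move by at most $\varepsilon$ within a block. For $\varepsilon$ below a model-dependent constant, and under mild restrictions on the variance and separation bounds, we prove that the minimax risk for the unmixing matrix, up to order and scale, has exact order
$$K^{-1/2}+\min\{\varepsilon^2,\ 1/\log\log K\}.$$
The worst-case risk of NSS-JD has order $K^{-1/2}+\varepsilon^2$, and improving on it by more than a constant factor takes doubly exponentially many blocks in $\varepsilon^{-2}$. For fixed small $\varepsilon>0$, NSS-JD is inconsistent, while an explicit refinement attains the optimal rate $1/\log\log K$. If the separation bound is at most a small multiple of $\varepsilon^2$, no estimator is uniformly consistent.

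## 1 Introduction

In blind source separation one observes
$$X_t=AZ_t,\qquad t=1,\dots,T, \tag{1}$$
where $A$ is an unknown invertible $p\times p$ matrix and the components of $Z_t$ are independent latent signals. The aim is to estimate the unmixing matrix $A^{-1}$. Non-stationary source separation (NSS) does so by exploiting changes in the source variances [3, 11]. The method NSS-JD cuts the series into $K$ blocks and jointly diagonalizes the whitened block covariance matrices.

Bachoc, Muehlmann, Nordhausen and Virta [1] proved that NSS-JD is consistent and asymptotically normal at rate $K^{-1/2}$ for Gaussian sources when the block length is fixed. Their variance functions may change at every time point. Their mean functions must be constant within blocks, so that block-wise centering removes them. Trends, misplaced block boundaries and deterministic interference all violate this condition. It is natural to ask whether it is needed by the method or by the problem.

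We answer this with matching upper and lower bounds. A small within-block movement of the means, of size $\varepsilon$, biases NSS-JD by order $\varepsilon^2$ in the worst case. No estimator improves on this order unless $\varepsilon^2\log\log K$ is large. The bias can eventually be removed, but the best possible rate is then $1/\log\log K$, although the parameter is finite-dimensional and the data are exactly Gaussian. The lower bound uses temporally independent sources whose variances change slightly within blocks, as [1] allows.

To our knowledge, neither a minimax rate nor a consistent estimator was known in this setting. Bi et al. [2] give minimax bounds for centered Gaussian sources whose variances are constant within each of several environments. Muehlmann, Filzmoser and Nordhausen [9] use differences to reduce the effect of a drift in spatial source separation. Two univariate results are also close. Wang et al. [13] quantified the effect of a rough mean on variance estimation, and their smoothness threshold $1/4$ reappears in Corollary 9. Kotekal [8] showed that a single unknown Gaussian variance can be estimated with optimal error $\log\log n/\log n$ when the means are bounded. In our problem every observation has its own unknown variances, and the rate is exponentially slower.

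We borrow three ideas. Nguyen and Nguyen [10] use stopped Brownian motion to produce different location-scale representations of one Gaussian mixture, and Lemma 12(i) is an instance of this. Jin, Peng and Wang [7] evaluate generating functions in complex directions along which a variance becomes a phase. The cutoff function in Lemma 13 comes from the classical proof of the Denjoy–Carleman theorem [4, Section 1.3]. The main new steps are the two nearly identical mixtures of Lemma 13 and the stability bound of Lemma 11.

Section 2 describes the model and the estimators. Section 3 gives the assumptions and results, and Section 4 concludes. The proofs are in Appendices A–D.

## 2 Non-stationary source separation

### 2.1 NSS model

Let $p\ge2$, $s\ge2$ and $T=Ks$ in (1). The $i$th block is $I_i=\{s(i-1)+1,\dots,si\}$, and $\bar X_i$ and $\bar Z_i$ denote block averages. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathrm i$ for the imaginary unit and $\mathcal G_p$ for the signed permutation matrices.

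An estimator $W$ is a measurable function of the data with values in the invertible matrices. Its loss is the minimum distance index [5] of $B=WA$,
$$\mathrm{MDI}(B)=\frac1{\sqrt{p-1}}\inf_{P}\|PB-I_p\|\in[0,1],$$
where $P$ has exactly one non-zero entry in each row and column. If $b_1',\dots,b_p'$ are the rows of $B$, then
$$(p-1)\,\mathrm{MDI}(B)^2=\min_\sigma\sum_{k=1}^p\sin^2\angle(b_{\sigma(k)},e_k), \tag{2}$$
with the minimum over permutations. The index in [1] restricts $P$ to $\mathcal G_p$, so our lower bounds also apply to it.

### 2.2 NSS-JD and a refinement

For $t\in I_i$ put $Y_t=X_t-\bar X_i$, and let
$$\hat C_{X,i}=\frac1s\sum_{t\in I_i}Y_tY_t',\qquad \hat S_X=\frac1K\sum_{i=1}^K\hat C_{X,i}.$$
The NSS-JD estimate is $\hat W=\hat U\hat S_X^{-1/2}$, where $\hat U$ maximizes
$$\hat g_X(U)=\frac1K\sum_{i=1}^K\big\|\mathrm{diag}\big(U\hat S_X^{-1/2}\hat C_{X,i}\hat S_X^{-1/2}U'\big)\big\|^2$$
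over orthogonal matrices. We set $\hat W=I_p$ if $\hat S_X$ is singular.

To refine it, fix a small $\eta>0$ and put
$$r_K=(\log K)^{1/4},\qquad \Gamma_r=\{z\in\mathbb C:\ \mathrm{Re}\,z^2=0,\ |z|\le r\}.$$
For a matrix $W$ with rows $w_1',\dots,w_p'$, define
$$J(W)=\max_{k\ne l}\ \max_{z\in\Gamma_{r_K}}e^{-2\eta|z|}\,\Big|\frac1T\sum_{t=1}^T\exp\{z(w_k+\mathrm iw_l)'Y_t\}\Big|.$$
The refined estimate is $\tilde W=\tilde V\hat W$, where $\tilde V$ minimizes $J(V\hat W)$ over $\|V-I_p\|\le\eta$. At $W=A^{-1}$, the source variances affect only the phase of each expected summand. Hence $J(A^{-1})$ is close to one, whatever the variances are.

## 3 Minimax properties of NSS

### 3.1 Assumptions

**Condition 1.** The sources $Z^{(1)},\dots,Z^{(p)}$ are independent Gaussian processes.

**Condition 2.** The blocks $(Z_t)_{t\in I_i}$ and $(Z_t)_{t\in I_j}$ are independent when $|i-j|\ge L$.

**Condition 3.** For every $k$, and all $t,t'$ in the same block, $|\mathbb EZ_t^{(k)}-\mathbb EZ_{t'}^{(k)}|\le\varepsilon$.

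The corresponding condition in [1] is the case $\varepsilon=0$.

**Condition 4.** For all $t$ and $k$, $\mathrm{Var}(Z_t^{(k)})\le M$.

**Condition 5.** The block variances $c_{ik}=s^{-1}\sum_{t\in I_i}\mathrm{Var}(Z_t^{(k)}-\bar Z_i^{(k)})$ satisfy
$$\frac1K\sum_{i=1}^Kc_{ik}=1,\qquad \frac1K\sum_{i=1}^K(c_{ik}-c_{il})^2\ge\delta^2\quad(k\ne l).$$

The first equation is the scale convention of [1]. The inequality follows, for some $\delta>0$ and large $K$, from the separation condition used there.

Let $\mathcal P_K(\varepsilon)$ be the set of models (1) that satisfy Conditions 1–5, and define
$$\mathcal R_K(W,\varepsilon)=\sup_{\mathcal P_K(\varepsilon)}\mathbb E\,\mathrm{MDI}(WA),\qquad \mathcal R_K^*(\varepsilon)=\inf_W\mathcal R_K(W,\varepsilon).$$
Throughout, $p,s,L,M,\delta$ are fixed, with
$$M\ge10,\qquad 0<\delta^2\le1/(4p). \tag{3}$$
The numerical bounds in (3) only ensure that the class contains our examples. The upper bounds on the risk hold for any $M$ and any $\delta>0$. Unless stated otherwise, $c,C,K_0$ denote positive constants depending only on $p,s,L,M,\delta$.

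### 3.2 Rates of convergence

**Theorem 6.** Assume (3). For $K\ge K_0$ and $0\le\varepsilon\le1$,
$$c\,(K^{-1/2}+\varepsilon^2)\le\mathcal R_K(\hat W,\varepsilon)\le C\,(K^{-1/2}+\varepsilon^2).$$

Our main result gives the best rate over all estimators.

**Theorem 7.** Assume (3). There are $\varepsilon_0,\eta>0$, depending only on $p,s,L,M,\delta$, such that the following hold for $K\ge K_0$.

(i) For $0\le\varepsilon\le1$,
$$\mathcal R_K^*(\varepsilon)\ge c\Big(K^{-1/2}+\min\Big\{\varepsilon^2,\frac1{\log\log K}\Big\}\Big).$$
This remains true if the $Z_t$ are known to be independent over time and to satisfy $|\mathbb EZ_t^{(k)}|\le\varepsilon/2$.

(ii) For $0\le\varepsilon\le\varepsilon_0$, we have $\mathcal R_K(\tilde W,\varepsilon)\le C/\log\log K$.

Consequently, the bound in (i) is the exact order of $\mathcal R_K^*(\varepsilon)$, uniformly in $\varepsilon\in[0,\varepsilon_0]$.

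In this range, the rate $K^{-1/2}$ of [1] is attainable if and only if $\varepsilon=O(K^{-1/4})$. NSS-JD is rate-optimal if and only if $\varepsilon^2=O(1/\log\log K)$. By (i), a worst-case error below $c\varepsilon^2$ requires $K>\exp\exp(\varepsilon^{-2})$.

The double logarithm arises as follows. To hide a rotation by an angle $\theta$ among $T$ observations, we cancel about $\log T$ terms of a Taylor expansion by randomizing the variances and means. Controlling the $j$th term widens the range of the variances by order $\theta/j$. The total width, of order $\theta\log\log T$, must stay bounded.

The restriction $\varepsilon\le\varepsilon_0$ in (ii) cannot be dropped.

**Theorem 8.** There is an absolute constant $c_*>0$ such that, if (3) holds, $0<\varepsilon\le1$ and $\delta\le c_*\varepsilon^2/\sqrt s$, then
$$\liminf_{K\to\infty}\mathcal R_K^*(\varepsilon)\ge\frac1{100\sqrt p}.$$

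Finally, we record the consequence for trends.

**Corollary 9.** Assume (3), fix $H>0$ and $\alpha\in(0,1]$, and replace Condition 3 by
$$|\mathbb EZ_t^{(k)}-\mathbb EZ_{t'}^{(k)}|\le H(|t-t'|/T)^\alpha\quad\text{for all }t,t',k.$$
As $K\to\infty$, the minimax risk has exact order $K^{-\min\{1/2,\,2\alpha\}}$, and NSS-JD attains it.

## 4 Conclusion

In the model of [1], block-wise constant means can be relaxed to a movement of order $K^{-1/4}$ at no cost in rate, and no further. Beyond that point all estimators are affected, and for a small fixed movement the optimal rate is doubly logarithmic.

Two questions remain open. We have not located the exact boundary in $(\varepsilon,\delta)$ between Theorem 7(ii) and Theorem 8. Also, our lower bound lets the variances change within blocks. It does not cover the smaller model with independent observations and exactly block-wise constant variances, where a faster rate may be possible.

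## Appendix A. Upper bound for NSS-JD

For $t\in I_i$ write $Z_t-\bar Z_i=m_t+\zeta_t$. Here $m_t$ is deterministic, and $\zeta_t$ is centered Gaussian with independent components of variances $d_{t1},\dots,d_{tp}$. Conditions 3–5 and Jensen's inequality give
$$|m_{tk}|\le\varepsilon,\qquad d_{tk}\le4M,\qquad\frac1T\sum_td_{tk}=1,\qquad\frac1T\sum_t(d_{tk}-d_{tl})^2\ge\delta^2\quad(k\neq l). \tag{4}$$

**Lemma 10.** Let $\varepsilon\le1$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta^2\le C/K$ such that, whenever $\varepsilon^2+\Delta\le c$,
$$\min_{G\in\mathcal G_p}\|\hat WA-G\|\le C(\varepsilon^2+\Delta).$$

*Proof.* Define $\hat C_{Z,i}$, $\hat S_Z$ and $\hat g_Z$ with $Z$ in place of $X$. When $\hat S_Z$ is invertible, $\hat S_X^{-1/2}A\hat S_Z^{1/2}$ is orthogonal. Hence $\hat WA=U_*\hat S_Z^{-1/2}$ for a maximizer $U_*$ of $\hat g_Z$.

Put $\mathcal T=K^{-1}\sum_i\hat C_{Z,i}\otimes\hat C_{Z,i}$ and
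$$\Delta=\|\hat S_Z-\mathbb E\hat S_Z\|+\|\mathcal T-\mathbb E\mathcal T\|.$$
Finite dependency and bounded Gaussian moments give $\mathbb E\Delta^2\le C/K$.

Let $C_i^0=s^{-1}\sum_{t\in I_i}\zeta_t\zeta_t'$. In the expansions of $\hat C_{Z,i}$ and $\hat C_{Z,i}\otimes\hat C_{Z,i}$, the terms linear in $m$ are odd in $\zeta$ and have mean zero. Therefore
$$\mathbb E\hat S_Z=I_p+O(\varepsilon^2),\qquad\mathbb E\mathcal T=\frac1K\sum_i\mathbb E(C_i^0\otimes C_i^0)+O(\varepsilon^2).$$
Set $g_0(U)=K^{-1}\sum_i\mathbb E\|\mathrm{diag}(UC_i^0U')\|^2$. If $\varepsilon^2+\Delta\le c$, then $\hat g_Z-g_0$ is a quartic polynomial with coefficients $O(\varepsilon^2+\Delta)$. Its Lipschitz constant on the orthogonal group has the same order.

As in [1], Isserlis' formula gives
$$\mathbb E\|\mathrm{diag}(UC_i^0U')\|^2=\|\mathrm{diag}(U\,\mathbb EC_i^0\,U')\|^2+\frac2{s^2}\sum_{t,t'\in I_i}\|\mathrm{diag}(UD_{tt'}U')\|^2,$$
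where the matrices $D_{tt'}=\mathbb E\zeta_t\zeta_{t'}'$ are diagonal. For diagonal $\Lambda$ and orthogonal $U$,
$$\|\Lambda\|^2-\|\mathrm{diag}(U\Lambda U')\|^2=\sum_{k<l}(\Lambda_{kk}-\Lambda_{ll})^2\sum_jU_{jk}^2U_{jl}^2.$$
With $\omega=p-\sum_{j,k}U_{jk}^4$, Condition 5 thus yields $g_0(I_p)-g_0(U)\ge\delta^2\omega/2$.

Next, $\sum_j(1-\max_kU_{jk}^2)\le\omega$. If $\omega<1/2$, the row maxima lie in distinct columns, so $\|U-G\|^2\le2\omega$ for some $G\in\mathcal G_p$. Otherwise $\|U-G\|^2\le4p\le8p\omega$ for every $G\in\mathcal G_p$.

Take $G\in\mathcal G_p$ nearest to $U_*$. Since $g_0(G)=g_0(I_p)$ and $\hat g_Z(U_*)\ge\hat g_Z(G)$,
$$c\|U_*-G\|^2\le g_0(G)-g_0(U_*)\le C(\varepsilon^2+\Delta)\|U_*-G\|.$$
The claim follows because $\|\hat S_Z^{-1/2}-I_p\|\le C(\varepsilon^2+\Delta)$. ∎

Since the loss is at most one, Lemma 10 gives the upper bound in Theorem 6.

## Appendix B. Upper bound for the refined estimate

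For $\xi\in\mathbb C^p$, let
$$\hat\Phi(\xi)=\frac1T\sum_te^{\xi'(m_t+\zeta_t)},\qquad\Phi(\xi)=\mathbb E\hat\Phi(\xi)=\frac1T\sum_t\exp\Big(\xi'm_t+\frac12\sum_jd_{tj}\xi_j^2\Big).$$

**Lemma 11.** There are $\eta\in(0,1/4]$ and $C$, depending only on $p,M,\delta$, with the following property. Suppose that (4) holds with $\varepsilon\le\eta$, that $r\ge2$, and that a real matrix $B$ with rows $b_k'$ satisfies $\|B-I_p\|\le2\eta$ and
$$|\Phi(z(b_k+\mathrm ib_l))|\le e^{2\eta(1+|z|)}\qquad(k\ne l,\ z\in\Gamma_r). \tag{5}$$
Then $\max_{k\ne l}|B_{kl}|\le C/\log r$.

*Proof.* The constants in this proof do not depend on $\eta$, which is chosen at the end. Let $\theta=|B_{kl}|\le2\eta$ be the largest off-diagonal modulus, and assume $\theta>0$. Put $\beta=b_k+\mathrm ib_l$ and $f(z)=\Phi(z\beta)$. Then $|\beta'm_t|\le C\eta$, and $|\beta_j|^2\le2\theta^2$ for $j\notin\{k,l\}$.

*Step 1: an additional ray on which $f$ is small.* Write $\beta_k=|\beta_k|e^{\mathrm i\alpha_1}$ and $\beta_l=\mathrm i|\beta_l|e^{\mathrm i\alpha_2}$ with $|\alpha_1|,|\alpha_2|<\pi/2$. Let $\alpha$ be the one of these angles with larger modulus. As $B_{kk},B_{ll}\in[1/2,3/2]$, we have $\theta/2\le|\alpha|\le2\theta$.

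On both rays $\arg z=\pm\pi/4-\alpha$, one of $z^2\beta_k^2$ and $z^2\beta_l^2$ is purely imaginary. The real part of the other changes sign between the two rays. So on one of the rays both real parts are non-positive, and there
$$\log|f(z)|\le C\eta|z|+C\theta^2|z|^2. \tag{6}$$

The lines $\mathrm{Re}\,z^2=0$ cut the plane into four quadrants. The ray in (6) lies in one of them, at angle $|\alpha|$ from one side. Together with the other side it bounds a sector of opening $\gamma=\pi/2-|\alpha|$. Let $z_*$ be the unit vector on the bisector of this sector. It is within $|\alpha|/2$ of one of $\pm1,\pm\mathrm i$.

*Step 2: a Phragmén–Lindelöf bound.* Put $u=z/z_*$ and consider the region $|\arg u|<\gamma/2$, $|u|<r$. On its closure,
$$\mathrm{Re}\,u\ge|u|/\sqrt2,\qquad\mathrm{Re}\,u^2\ge|u|^2\sin|\alpha|\ge\theta|u|^2/4.$$
On its circular arc, $\log|f|\le Cr^2$. The bounded harmonic function
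$$\Omega(u)=\frac2\pi\arg\frac{1+\mathrm i(u/r)^{\pi/\gamma}}{1-\mathrm i(u/r)^{\pi/\gamma}}$$
equals $0$ on the two sides and $1$ on the arc. By (5), (6) and the maximum principle,
$$\log|f(z)|\le2\eta+C\eta\,\mathrm{Re}\,u+C\theta\,\mathrm{Re}\,u^2+Cr^2\,\Omega(u)$$
throughout the region. Now $\Omega(1)\le2r^{-\pi/\gamma}$ and $\pi/\gamma-2=2|\alpha|/\gamma\ge\theta/2$. Hence
$$\log|f(z_*)|\le C\eta+Cr^{-\theta/2}. \tag{7}$$

*Step 3: separation makes $f(z_*)$ large.* We have $z_*^2=\pm1+O(\eta)$ and $\sum_jd_{tj}\beta_j^2=d_{tk}-d_{tl}+O(\eta)$. Therefore
$$f(z_*)=\frac1T\sum_te^{\pm(d_{tk}-d_{tl})/2}+O(\eta).$$
For $|x|\le2M$ we have $e^x\ge1+x+e^{-2M}x^2/2$. By (4), it follows that
$$|f(z_*)|\ge1+e^{-2M}\delta^2/8-C\eta.$$
For small enough $\eta$, this and (7) give $r^{-\theta/2}\ge c$. Thus $\theta\le C/\log r$. ∎

*Proof of Theorem 7(ii).* Fix $\eta$ as in Lemma 11. Let $\mathcal E$ be the event that
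$$\min_{G\in\mathcal G_p}\|\hat WA-G\|\le\eta/2\qquad\text{and}\qquad\sup_{\|\xi\|\le3r_K}|\hat\Phi(\xi)-\Phi(\xi)|\le\eta.$$
If $\varepsilon_0\le\eta$ is small enough, Lemma 10 shows that the first inequality fails with probability at most $C/K$.

For the second inequality, finite dependency gives $\mathbb E|\hat\Phi(\xi)-\Phi(\xi)|^2\le CK^{-1}e^{C\|\xi\|^2}$. Since $\hat\Phi-\Phi$ is entire, the mean value inequality on unit balls yields
$$\mathbb E\sup_{\|\xi\|\le3r_K}|\hat\Phi-\Phi|^2\le C\int_{\|\xi\|\le3r_K+1}\mathbb E|\hat\Phi-\Phi|^2\le CK^{-1}e^{Cr_K^2}\le CK^{-1/2}.$$
Thus $\mathbb P(\mathcal E^c)\le CK^{-1/2}$.

Fix an outcome in $\mathcal E$. After permuting the sources and changing their signs, we may take $G=I_p$. Then $\|(\hat WA)^{-1}-I_p\|\le\eta$, so $A^{-1}$ is a candidate in the minimization that defines $\tilde W$. For $z\in\Gamma_{r_K}$,
$$|\Phi(z(e_k+\mathrm ie_l))|\le e^{2\varepsilon|z|}\le e^{2\eta|z|}.$$
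It follows that $J(\tilde W)\le J(A^{-1})\le1+\eta$.

The matrix $B=\tilde WA$ satisfies $\|B-I_p\|\le2\eta$. Hence $\|z(b_k+\mathrm ib_l)\|\le3r_K$ on $\Gamma_{r_K}$, and
$$|\Phi(z(b_k+\mathrm ib_l))|\le(1+\eta)e^{2\eta|z|}+\eta\le e^{2\eta(1+|z|)}.$$
Lemma 11 and (2) give $\mathrm{MDI}(B)\le C/\log r_K=4C/\log\log K$. ∎

## Appendix C. Two nearly identical Gaussian mixtures

All constants in this appendix are absolute.

**Lemma 12.** For $0<\kappa\le1$ there is a probability measure $\nu_\kappa$ on pairs $(m,d)\in[-\kappa,\kappa]\times[1,5]$ such that:

(i) $\int\mathcal N(m,d)\,d\nu_\kappa=\mathcal N(0,5)$;

(ii) $\nu_\kappa$ dominates $\frac16e^{-5/\kappa^2}$ times Lebesgue measure on $[-\kappa/2,\kappa/2]\times[1,4]$;

(iii) the variance of $d$ under $\nu_\kappa$ is at least $c\kappa^4$.

*Proof.* Let $\mathbb B$ be a standard Brownian motion. Let $\tau$ be the minimum of its exit time from $(-\kappa,\kappa)$ and an independent uniform time on $[1,4]$. Take $\nu_\kappa$ to be the law of $(\mathbb B_\tau,5-\tau)$. The strong Markov property, applied to $\mathbb B_5$, gives (i).

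On the event that the uniform time comes first, $(\mathbb B_\tau,\tau)$ has the density
$$\frac1{3\kappa}\sum_{j\text{ odd}}e^{-j^2\pi^2t/(8\kappa^2)}\cos\frac{j\pi m}{2\kappa},\qquad |m|<\kappa,\quad1\le t\le4.$$
For $|m|\le\kappa/2$, the first cosine is at least $1/\sqrt2$. The terms with $j\ge3$ total less than $10^{-3}e^{-\pi^2t/(8\kappa^2)}$ in modulus. This proves (ii).

By Brownian scaling, the events $\{\tau\le\kappa^2/2\}$ and $\{\tau\ge\kappa^2\}$ have positive probabilities that do not depend on $\kappa$. This proves (iii). ∎

Let $R_\vartheta$ denote rotation by $\vartheta$ in the first two coordinates.

**Lemma 13.** There are $\kappa_1,c_1,C>0$ with the following property. Let $0<\kappa\le\kappa_1$, let $n\ge3$ be an integer with $\kappa^2\log n\le1$, and let $v\in[2,3]^2$. Put $\vartheta=\frac12\arctan(2c_1\kappa^2)$. Then there are probability measures $\pi_0$ on $[-\kappa,\kappa]^2\times[1,5]^2$ and $\pi_1$ on $[1,5]^2$ such that
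$$\Big\|\int\mathcal N(m,\mathrm{diag}\,d)\,d\pi_0(m,d)-\int\mathcal N(0,R_\vartheta\,\mathrm{diag}(d)R_\vartheta')\,d\pi_1(d)\Big\|_{\rm TV}\le2^{-n}$$
and $\int\|d-v\|\,d\pi_j\le C\kappa^2$ for $j=0,1$.

*Proof.* Put
$$\lambda=\kappa^2/50,\qquad\rho^2=\gamma_0\lambda,\qquad\theta=\gamma_0\rho^2,$$
where $\gamma_0\le1/8$ is fixed in Step 3. Thus $\theta=c_1\kappa^2$ with $c_1=\gamma_0^2/50$.

*Step 1: a prior on the variances.* Let $g(x)=(\pi\lambda)^{-1}\mathrm{sech}(x/\lambda)$, a probability density. For real $x$ and complex $|z|\le1$, we have $|\cosh(x+z)|\ge e^{-1}\cos(1)\cosh x$. Cauchy's estimate therefore gives $|g^{(j)}|\le6\,j!\,\lambda^{-j}g$.

Let $\chi$ be the convolution of the indicator of $[-3/8,3/8]$ with the uniform densities on $[-\lambda/j,\lambda/j]$, for $j=1,\dots,n+2$. Their half-widths total at most $3\lambda\log n\le1/8$. Hence $\chi=1$ on $[-1/4,1/4]$ and $\chi=0$ outside $[-1/2,1/2]$. Moreover $\chi\in C^{n+1}$. Differentiating each of the first $j$ uniform factors once gives $|\chi^{(j)}|\le j!\,\lambda^{-j}$ for $j\le n$.

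On $Q=v+[-1/2,1/2]^2$, define
$$\bar h(a,b)=N\,g(a-v_1)g(b-v_2),\qquad h(a,b)=\chi(a-v_1)\chi(b-v_2)\,\bar h(a,b).$$
Here $N$ makes $h$ a probability density, and $N\le2$ for small $\kappa_1$. On complex polydiscs of radius one centered in $Q$, we have $|a-b|\le4$. Cauchy's estimate and Leibniz' rule give
$$\big|\partial_a^i\partial_b^j\{(a-b)^kh\}\big|\le C\,4^k\,i!\,j!\,(2/\lambda)^{i+j}\,\bar h\qquad(i,j\le n,\ k\ge0). \tag{8}$$

Consider the covariance matrices
$$\Sigma(a,b)=\begin{pmatrix}a&\theta(a-b)\\ \theta(a-b)&b\end{pmatrix}.$$
Each equals $R_\vartheta\,\mathrm{diag}(d)R_\vartheta'$, with $d_{1,2}=\frac{a+b}2\pm\frac{a-b}2\sqrt{1+4\theta^2}$. Let $\mu_1$ be the law of $d$ when $(a,b)$ has density $h$. Let $F_1$ be the density of the mixture $\int\mathcal N(0,\Sigma(a,b))\,h\,da\,db$.

*Step 2: expansion in the off-diagonal entry.* Let $\phi=\phi(x;m,a,b)$ be the density of $\mathcal N(m,\mathrm{diag}(a,b))$. Differentiating a bivariate Gaussian density in its off-diagonal covariance is the same as applying $\partial_{m_1}\partial_{m_2}$.

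If the covariance matrix is at least $I_2$, the density is a convolution with the standard Gaussian density. Its $n$th derivative of this kind then has $L^1$ norm at most $(\mathbb E|H_n(\mathsf z)|)^2\le n!$, where $H_n$ is the monic Hermite polynomial and $\mathsf z$ is standard normal. On $Q$ we have $a,b\ge3/2$ and $|\theta(a-b)|\le1/2$. Taylor's formula thus gives $\|F_1-F_0\|_{L^1}\le2^{-n}$, where
$$F_0=\sum_{k<n}\frac{\theta^k}{k!}\int(a-b)^kh\,(\partial_{m_1}\partial_{m_2})^k\phi\big|_{m=0}\,da\,db.$$
Note that $F_0$ integrates to one.

The heat equations $\partial_{m_1}^2\phi=2\partial_a\phi$ and $\partial_{m_2}^2\phi=2\partial_b\phi$ give $(\partial_{m_1}\partial_{m_2})^2\phi=4\partial_a\partial_b\phi$. Integrating by parts in $(a,b)$, we obtain
$$F_0=\int\big\{(h+f_0)\phi+f_1\,\partial_{m_1}\partial_{m_2}\phi\big\}\big|_{m=0}\,da\,db. \tag{9}$$
Here $f_0$ and $f_1$ are the sums of
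$$\frac{\theta^k}{k!}(4\partial_a\partial_b)^{\lfloor k/2\rfloor}\{(a-b)^kh\}$$
over even and odd $k\in\{1,\dots,n-1\}$, respectively.

Let $j=\lfloor k/2\rfloor$ and $i,i'\in\{0,1\}$. By (8) and $((j+1)!)^2\le4^jk!$, the derivative $\partial_a^i\partial_b^{i'}$ of the $k$th term is bounded in modulus by
$$C(4\theta)^k(8/\lambda)^{2j}\lambda^{-i-i'}\bar h.$$
Since $32\theta/\lambda\le1/2$, summation gives
$$|\partial_a^i\partial_b^{i'}f_0|\le C(\theta/\lambda)\lambda^{-i-i'}\bar h,\qquad|\partial_a^i\partial_b^{i'}f_1|\le C\theta\lambda^{-i-i'}\bar h. \tag{10}$$

*Step 3: a signed mixture with small means.* Let $\langle\cdot\rangle$ denote the average over $m\in[-\rho,\rho]$. For $F\in C^2[-\rho,\rho]$, Taylor's formula with integral remainder gives
$$F(0)=\big\langle F+\rho^2\psi_0(m/\rho)F''\big\rangle,\qquad F'(0)=\big\langle3m\rho^{-2}F+\rho\,\psi_1(m/\rho)F''\big\rangle,$$
where
$$\psi_0(y)=-\tfrac12(1-|y|)^2,\qquad\psi_1(y)=-\tfrac12\,\mathrm{sgn}(y)(1-|y|)^2(2+|y|).$$
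Both functions are bounded by one on $[-1,1]$. Define the operators
$$U_1=1-2\rho^2\psi_0(m_1/\rho)\partial_a,\qquad V_1=3m_1\rho^{-2}-2\rho\,\psi_1(m_1/\rho)\partial_a,$$
and define $U_2,V_2$ in the same way with $(m_2,b)$.

Apply the two identities to (9) in each mean coordinate, use the heat equations, and integrate by parts once more. This gives $F_0=\int\phi\,d\mu_0$, where $\mu_0$ is the signed measure on $[-\rho,\rho]^2\times Q$ with Lebesgue density $q/(4\rho^2)$ and
$$q=U_1U_2(h+f_0)+V_1V_2f_1.$$
Integration in $x$ shows that $\mu_0$ has total mass one. By (8) and (10),
$$|q-h|\le C\Big(\frac{\rho^2}\lambda+\frac\theta\lambda+\frac\theta{\rho^2}\Big)\bar h\le C\gamma_0\bar h.$$
Fix $\gamma_0$ so that $|q-h|\le\bar h$.

*Step 4: removing the negative part.* On $v+[-1/4,1/4]^2$ we have $h=\bar h$, so $q\ge0$ there. On the rest of $Q$, we have $q\ge-\bar h\ge-C\lambda^{-2}e^{-1/(4\lambda)}$. The negative part of $\mu_0$ therefore has density at most $C\kappa^{-6}e^{-12.5/\kappa^2}$.

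By Lemma 12(ii), the measure $\lambda\,\nu_\kappa\otimes\nu_\kappa$ dominates $(\lambda/36)e^{-10/\kappa^2}$ times Lebesgue measure on $[-\rho,\rho]^2\times Q$. For small $\kappa_1$ it dominates the negative part of $\mu_0$. Hence
$$\pi_0=(1-\lambda)\mu_0+\lambda\,\nu_\kappa\otimes\nu_\kappa,\qquad\pi_1=(1-\lambda)\mu_1+\lambda\,\delta_{(5,5)}$$
are probability measures with the stated supports.

The two added components produce the same distribution $\mathcal N(0,5I_2)$, by Lemma 12(i) and rotation invariance. The densities of the two mixtures thus differ by $(1-\lambda)(F_0-F_1)$, which proves the total variation bound. The bounds on $\int\|d-v\|\,d\pi_j$ follow from $|q|\le2\bar h$, $\int|x|g(x)\,dx\le C\lambda$ and $\|d-(a,b)\|\le C\theta^2$ under $\mu_1$. ∎

## Appendix D. Lower bounds

A *configuration* consists of an orthogonal $p\times p$ matrix $R$ and arrays $m_{tk}\in[-\varepsilon/3,\varepsilon/3]$ and $d_{tk}\in[1,5]$. These arrays now refer to the series before centering and scaling. They define independent observations
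$$X_t\sim\mathcal N(Rm_t,\ R\,\mathrm{diag}(d_t)R').$$
Let $\bar d_{ik}$ and $\bar d_k$ be the averages of $d_{tk}$ over $I_i$ and over all $t$. Call the configuration *separated* if
$$\frac1K\sum_i\Big(\frac{\bar d_{ik}}{\bar d_k}-\frac{\bar d_{il}}{\bar d_l}\Big)^2\ge\delta^2\qquad(k\ne l). \tag{11}$$

Set $A=RD$, where $D$ is diagonal and positive with $D_{kk}^2=(1-1/s)\bar d_k\in[1/2,5]$. The sources $Z_t=A^{-1}X_t$ have variances at most $10$, means bounded by $\varepsilon/2$, and $c_{ik}=\bar d_{ik}/\bar d_k$. So a separated configuration belongs to $\mathcal P_K(\varepsilon)$, and also to the smaller class in Theorem 7(i).

We use the method of two fuzzy hypotheses [12, Section 2.7] in the following form.

**Lemma 14.** Let $0<\vartheta\le\pi/4$. Consider two random configurations, one with $R=I_p$ and one with $R=R_\vartheta$, each separated with probability at least $7/8$. Suppose that the marginal laws $\mathbb Q_0,\mathbb Q_1$ of the data are within $1/2$ in total variation. Then every estimator has worst-case risk at least $\sin\vartheta/(16\sqrt{10p})$ over separated configurations.

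*Proof.* For any $y\neq0$, we have $\sin\angle(Dy,e_j)\ge\sin\angle(y,e_j)/\sqrt{10}$. Let $\mathcal B$ be the event that some row $w'$ of the estimator satisfies $\sin\angle(w,e_1)<\frac12\sin\vartheta$. Put $\ell=\sin\vartheta/(2\sqrt{10p})$.

On $\mathcal B^c$, formula (2) shows that the loss is at least $\ell$ when $R=I_p$. On $\mathcal B$, the triangle inequality for sines of angles between lines gives $\sin\angle(w,R_\vartheta e_j)\ge\frac12\sin\vartheta$ for every $j$. The loss is then at least $\ell$ when $R=R_\vartheta$.

Now $\mathbb Q_0(\mathcal B^c)+\mathbb Q_1(\mathcal B)\ge1/2$, and discarding non-separated configurations removes at most $1/4$ from this sum. Twice the worst-case risk is therefore at least $\ell/4$. ∎

*Proof of Theorem 7(i).* Put $v_{ik}=3$ if $i\equiv k\pmod p$ and $v_{ik}=2$ otherwise. For the configuration with $m_{tk}=0$ and $d_{tk}=v_{ik}$ on $I_i$, the left side of (11) converges to
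$$\frac{2/p}{(2+1/p)^2}\ge\frac{0.32}p>\delta^2. \tag{12}$$
Rotating this configuration by $\vartheta$ gives a Kullback–Leibler divergence of at most $T\sin^2\vartheta/12$. Pinsker's inequality and Lemma 14, with $\sin\vartheta=T^{-1/2}$, give the lower bound $cK^{-1/2}$.

For $\varepsilon>0$, take
$$n=\lceil2\log_2T\rceil,\qquad\kappa=\min\{\varepsilon/3,(\log n)^{-1/2}\}.$$
Lemma 13 applies for $K\ge K_0$. Independently for each $t\in I_i$, draw the means and variances of the first two coordinates from its measures, with $v=(v_{i1},v_{i2})$. Under the first hypothesis use $\pi_0$ and $R=I_p$. Under the second use $\pi_1$, zero means and $R=R_\vartheta$. For $k\ge3$, keep $m_{tk}=0$ and $d_{tk}=v_{ik}$.

The two marginal laws of the data are product measures, and their total variation distance is at most $T2^{-n}\le1/2$. Under either hypothesis,
$$\mathbb E\,\frac1T\sum_i\sum_{t\in I_i}|d_{tk}-v_{ik}|\le C\kappa^2\le C/\log n,$$
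which tends to zero uniformly in $\varepsilon$. The left side of (11) is Lipschitz in this averaged distance. By (12) and Markov's inequality, both configurations are separated with probability at least $7/8$ for $K\ge K_0$.

Lemma 14 now gives the lower bound
$$c\kappa^2\ge c'\min\{\varepsilon^2,1/\log\log K\}.$$
Averaging the two lower bounds proves (i). The final assertion of Theorem 7 follows by using $\hat W$ when $\varepsilon^2\le1/\log\log K$ and $\tilde W$ otherwise. ∎

*Proof of the lower bound in Theorem 6.* Take the normalized sources of the deterministic configuration in (12). Add to each of the first two sources a mean equal to $\varepsilon$ at the first time of each block, and zero elsewhere. This model belongs to $\mathcal P_K(\varepsilon)$, and
$$\mathbb E[\hat S_Z]_{12}=\varepsilon^2(s-1)/s^2.$$
The matrix $B=\hat WA$ satisfies $B\hat S_ZB'=I_p$ almost surely for large $K$. So $(PB)\hat S_Z(PB)'$ is diagonal for every $P$ in the definition of the index. Consequently $|[\hat S_Z]_{12}|\le C\|\hat S_Z\|\,\mathrm{MDI}(B)$.

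Take expectations, and use $\mathrm{MDI}\le1$ and $\mathbb E\|\hat S_Z-\mathbb E\hat S_Z\|\le CK^{-1/2}$. This gives
$$\varepsilon^2\le C\{\mathcal R_K(\hat W,\varepsilon)+K^{-1/2}\}.$$
Theorem 7(i) gives $\mathcal R_K(\hat W,\varepsilon)\ge cK^{-1/2}$, which completes the proof. ∎

*Proof of Theorem 8.* Draw all pairs $(m_{tk},d_{tk})$ independently from $\nu_{\varepsilon/3}$. By Lemma 12(i), the marginal law of the data is that of independent $\mathcal N(0,5I_p)$ vectors, for every orthogonal $R$.

By the law of large numbers and Lemma 12(iii), the left side of (11) converges almost surely to
$$\frac{2\,\mathrm{Var}(d)}{s(\mathbb Ed)^2}\ge\frac{c\,\varepsilon^4}s,$$
with $c$ absolute. This limit exceeds $\delta^2$ if $c_*$ is small enough. Apply Lemma 14 with $\vartheta=\pi/4$. ∎

*Proof of Corollary 9.* The Hölder class is contained in $\mathcal P_K(HK^{-\alpha})$, so Theorem 6 gives the upper bound. It contains every model in $\mathcal P_K(HT^{-\alpha})$ whose means are bounded by $HT^{-\alpha}/2$, so Theorem 7(i) gives the lower bound. ∎
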